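# How Often Does a Fair Outlier Detector Fail the Fairness Test? A Ballot Theorem for Overlapping Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Davidson and Ravi call the output of an outlier detector unfair when some disjunction of protected status variables (PSVs) covers many outliers and few normal points. We ask how often this test accuses a detector that is a lottery. We allow $m$ ordinal PSVs with arbitrary thresholds. For exchangeable labels and every setting of the test's parameters, we prove that false alarms are most likely when the PSVs rank disjoint sets of people. The comparison requires a population large enough to hold those sets, a condition that disappears for i.i.d. labels. It yields a ballot theorem for unions: if $k$ of $n$ people are flagged uniformly at random, the probability that any disjunction has $C$ times the overall outlier rate is at most $m/C$. For binary PSVs and independent flags of probability $p\le 1/2$, the worst-case probability that some disjunction is at least half outliers is exactly $1-(1-p)^{2m}$. We also obtain a sharp $m$-dimensional form of Daniels' inequality for empirical distributions, for ratios $C\ge m$.

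## 1 Introduction & Motivation

Outlier detection (OD) places people under suspicion, so its output is a natural subject for an audit. Davidson and Ravi [6] audit it by searching for a disjunction of PSVs that covers all but $\beta$ of the outliers and at most $\alpha$ normal points. They prove that this search is **NP**-hard, and they leave the choice of $\alpha$ and $\beta$ to a domain expert.

To make that choice, the expert needs to know what the test does to a detector that is certainly fair. Even a lottery can fail, because the search returns the most incriminating of exponentially many candidates. We determine how often this happens on the worst population.

**A Motivating Example.** Suppose 100 of 10,000 people are flagged, and there are 36 binary PSVs, as in the census encoding of [6]. The audit finds a disjunction covering five outliers and two normal points. It is the best of about $7\cdot10^{10}$ candidates, and a plain union bound cannot rule out chance. Theorem 4 shows that a lottery produces a surplus of three outliers with probability below $0.0085$, however the groups overlap. The bound is unchanged if every PSV is numerical and the audit may try all thresholds.

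On the other hand, a disjunction that is merely half outliers may mean nothing. If each person is flagged with probability $0.01$, there is a population with 36 binary PSVs on which such a disjunction appears more than half the time (Corollary 1).

**Core Idea.** Overlapping PSVs create complicated unions, and finding the most incriminating union is hard. We show that overlap nevertheless never increases the false alarm probability. The PSVs can be pulled apart one person at a time, and each step makes an alarm at least as likely. Once they are disjoint, the problem reduces to one-dimensional random walks.

**Earlier Work.** For one ordinal PSV, our formulas are the classical ballot theorem and reflection principle [13] and Daniels' identity [5]. The best single PSV has at least $1/m$ of the outlier rate of the best disjunction, so these results give $m^2/C$ where we obtain $m/C$. The multivariate ballot theorem of Chaumont and Liu [3] concerns multitype forests and does not address overlapping groups.

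Subgroup audits are usually calibrated by uniform convergence [11] or by the bootstrap [4], and scan statistics by permutation [2]. Here, resampling would require solving an **NP**-hard problem for every resample. Goix, Sabourin and Clémençon [8] bound deviations uniformly over unions of $m$ tails, up to an unspecified constant.

The closest extremal result we know is due to Adler and Brown [1]. They used Slepian's inequality to identify a least favourable dependence for the Gaussian limit of the bivariate Kolmogorov–Smirnov statistic. When no normal point may be covered, a reduction to disjoint blocks also underlies Wald's tolerance regions [15]. Our comparison is exact in finite samples, in every dimension and for every boundary. Its basic operation is the shift from extremal set theory [7]. We are not aware of an earlier proof of this comparison, or of an earlier exact calibration of the test in [6].

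**Organization.** Section 2 gives definitions. Section 3 describes the tests and summarizes the bounds, and Section 4 explains their use. Section 5 proves the comparison theorem and derives the bounds. Section 6 treats binary PSVs and multivariate distributions. Section 7 concludes.

## 2 Notation and Definitions

### 2.1 Lists and Descriptors

Let $\mathbb D$ be a set of $n$ people and $\mathbb O\subseteq\mathbb D$ the outliers. We write $(k)_j=k(k-1)\cdots(k-j+1)$.

**Definition 2.1 (Descriptor).** An *ordinal PSV* is a list of distinct people, which need not contain everyone. Given $m$ lists, a *descriptor* chooses a possibly empty prefix of each and *covers* their union.

For example, "age above 70 OR income below 10,000" is a descriptor on two lists. Ties merely forbid some prefixes. A *binary* PSV, as in [6], permits only the empty prefix and the whole list. Hence every upper bound for lists also holds for tied and binary PSVs. A one-hot encoded variable counts once for each of its values.

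### 2.2 Lotteries and Tests

Each person $v$ has a real random *score* $\xi_v$, and $\xi(B)=\sum_{v\in B}\xi_v$. Unless stated otherwise, $\xi_v$ is 1 for outliers and 0 for normal points. Scores are *exchangeable* if permuting the people preserves their joint distribution.

**Definition 2.2 (Lottery).** The *$k$-lottery* chooses $\mathbb O$ uniformly among the sets of size $k\ge1$. The *$p$-lottery* flags each person independently with probability $p>0$.

The $k$-lottery also describes real detectors. Suppose the feature vectors are i.i.d. and independent of the PSVs, and the detector treats its input rows symmetrically. Then, given $|\mathbb O|=k$, its output is a $k$-lottery.

**Definition 2.3 (Test).** A *test* is a function $c:\{1,2,\dots\}\to\mathbb R\cup\{\infty\}$. A nonempty set $B$ *triggers* if $\xi(B)\ge c(|B|)$. A family of sets *raises an alarm* if one of its members triggers. The *alarm probability* of a population refers to the family of sets covered by its descriptors.

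## 3 Three Tests and Their False Alarm Rates

With $k$ outliers and $\beta<k$, the $(\alpha,\beta)$-VOD (valid outlier description) test of [6] is
$$c(b)=\max(k-\beta,\;b-\alpha).$$
Running several parameter settings together corresponds to taking the minimum of these functions. We compute three cases.

- **The $\alpha$-VOD test** has $\beta=0$.
- **The rate test** has $c(b)=\theta b$, with $0<\theta\le1$. It looks for a descriptor $X$ with $P(\text{Outlier}\mid X)\ge\theta$. For $\theta=1/2$, it runs the setting $\alpha=k-\beta$ of [6] for all $\beta<k$ at once.
- **The margin test** has $c(b)=(b+h)/2$, with $h\ge1$ an integer. It looks for a descriptor covering at least $h$ more outliers than normal points.

| Test | $k$-lottery | $p$-lottery |
|---|---|---|
| $\alpha$-VOD | $\binom{m+k-1}{k}\binom{k+\alpha}{k}\big/\binom nk$ | – |
| Rate $\theta$ | $mk/(\theta n)$ | $1-(1-p/\theta)^m$, for $p<\theta$ |
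| Margin $h$ | $\binom{m+h-1}{h}\binom{n}{k-h}\big/\binom nk$, for $h\le k$ | negative binomial tail, for $p<1/2$ |

**Table 1.** Upper bounds on the alarm probability, valid for every population with $m$ ordinal PSVs. Theorems 2–4 give cases in which they are best possible.

## 4 Using the Bounds in Practice

**Reporting a Finding.** The expert chooses the kind of test in advance. For the rate test, suppose a descriptor has $C$ times the overall outlier rate. Then $\min(1,m/C)$ is a valid $p$-value against the $k$-lottery. For the margin test, the expert substitutes the observed margin in Table 1. In the motivating example, margins of 2, 3 and 4 give $p$-values below $0.068$, $0.0085$ and $0.00081$.

**Repeated and Incomplete Searches.** Each bound holds for all descriptors simultaneously. It remains valid if the solver is stopped early, or if the expert rejects explanations and searches again, as in the loop proposed in [6].

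**Other Settings.** Suppose only sets of at most $\ell$ people can trigger, and $n\ge m\ell$. Theorem 1 then reduces worst-case calibration to simulating the lottery on $m$ disjoint lists. On such lists, a knapsack recursion finds the largest score at every covered size up to $\ell$ in $O(m\ell^2)$ time. No **NP**-hard problem has to be solved.

## 5 The Worst Population

### 5.1 Overview

We first prove that disjoint lists are worst for every test. We then evaluate the three tests on disjoint lists. For the margin test under the $k$-lottery, we use a separate injection that needs no lower bound on $n$.

### 5.2 The Comparison Theorem

For distinct people $u$ and $w$, the *shift from $w$ to $u$* is the map
$$\sigma(B)=\begin{cases}(B\setminus\{w\})\cup\{u\}&\text{if } w\in B \text{ and } u\notin B,\\ B&\text{otherwise.}\end{cases}$$
We apply it to every member of a family, and we allow different members to have the same image.

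**Lemma 1** *For exchangeable scores, any test and any family $\mathcal B$, the family $\sigma(\mathcal B)$ is at most as likely to raise an alarm as $\mathcal B$.*

**Proof:** Consider two score vectors $\xi,\xi'$ that differ by exchanging the entries of $u$ and $w$, named so that $\xi_u\le\xi_w$. By exchangeability, it suffices to show that $\mathcal B$ raises an alarm at no fewer of these two vectors than $\sigma(\mathcal B)$ does.

Suppose $\sigma(B)$ triggers at $\xi$. If it contains both or neither of $u,w$, then $B=\sigma(B)$ has the same total at both vectors. Otherwise $\sigma(B)$ contains $u$ but not $w$, so its total at $\xi$ uses the smaller of the two entries. The set $B$ has the same size, contains exactly one of $u,w$, and agrees with $\sigma(B)$ elsewhere. In either case $B$ triggers at both vectors.

The remaining case is that $\sigma(\mathcal B)$ raises an alarm only at $\xi'$, say through $\sigma(B)$. If $B=\sigma(B)$, then $B$ triggers at $\xi'$. If not, $B$ triggers at $\xi$. ■

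**Theorem 1** *Fix any test and any exchangeable scores.*

*(a) If $m$ lists have total length at most $n$, their alarm probability is at most that of $m$ pairwise disjoint lists with the same lengths.*

*(b) If only sets of at most $\ell$ people can trigger and $n\ge m\ell$, then $m$ disjoint lists of length $\ell$ maximize the alarm probability among all choices of $m$ lists.*

*(c) For i.i.d. scores, the comparison in (a) holds for all lengths, with the disjoint lists placed in a larger population.*

**Proof:** (a) Suppose the lists are not disjoint. Choose a list $L$ that shares a person with another list, and let $u$ be the last shared person on $L$. Write
$$L=(P,\,u,\,w_1,\dots,w_s),\qquad s\ge0,$$
where $P$ is the part preceding $u$. No other list contains any of $w_1,\dots,w_s$. Since the lists overlap and have total length at most $n$, some person $w_{s+1}$ is on no list. Replace $L$ by
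$$L'=(P,\,w_1,\dots,w_s,\,w_{s+1}).$$
Let $\mathcal B$ and $\mathcal B'$ be the families of covered sets before and after this replacement.

Apply to $\mathcal B'$ the shifts from $w_{s+1},w_s,\dots,w_1$ to $u$, in that order, and call their composition $\tau$. The map $\tau$ fixes every set that contains $u$ or contains no $w_j$. In any other set, it replaces the $w_j$ of largest index by $u$.

We claim that $\mathcal B\subseteq\tau(\mathcal B')$. A member of $\mathcal B$ has the form $U\cup Q$, where $Q$ is a prefix of $L$ and $U$ is a union of prefixes of the other lists. The set $U$ contains no $w_j$. There are three cases.

1. If $Q$ is a prefix of $P$, then $U\cup Q$ belongs to $\mathcal B'$ and is fixed by $\tau$.
2. If $Q=P\cup\{u,w_1,\dots,w_j\}$ with $0\le j\le s$ and $u\in U$, then $U\cup Q=U\cup P\cup\{w_1,\dots,w_j\}$. This set belongs to $\mathcal B'$ and is fixed by $\tau$.
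3. If $Q$ has that form and $u\notin U$, then $U\cup Q=\tau(U\cup P\cup\{w_1,\dots,w_{j+1}\})$, the image of a member of $\mathcal B'$.

This proves the claim. By Lemma 1, $\mathcal B$ is at most as likely to raise an alarm as $\mathcal B'$.

The replacement preserves all lengths. It increases the number of listed people by one, because $u$ remains on another list. After finitely many replacements the lists are disjoint. By exchangeability, all disjoint lists of the given lengths have the same alarm probability.

(b) A prefix longer than $\ell$ cannot be part of a triggering set. Truncate each list to at most $\ell$ entries and apply (a). Then extend the disjoint lists to length $\ell$, which only adds descriptors.

(c) Add people who are on no list, give them independent scores with the same distribution, and apply (a). ■

### 5.3 The $\alpha$-VOD Test

**Theorem 2** *Under the $k$-lottery, the $\alpha$-VOD test raises an alarm with probability at most*
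$$\binom{m+k-1}{k}\binom{k+\alpha}{k}\Big/\binom nk .$$
*When $n\ge m(k+\alpha)$, this bound is attained.*

**Proof:** We count the sets $\mathbb O$ of size $k$ that cause an alarm. Such a set contains only listed people, so adding unlisted people does not change the count. We may therefore assume $n\ge m(k+\alpha)$. By Theorem 1(b), the count is largest for disjoint lists of length $k+\alpha$.

On these lists, $\mathbb O$ is determined by two pieces of data. The first is the number of outliers on each list, for which there are $\binom{m+k-1}{k}$ choices. The second records, for each outlier, the length of the run of normal points immediately before it. An alarm occurs exactly when these $k$ lengths sum to at most $\alpha$. This gives $\binom{k+\alpha}{k}$ choices, and each fits within the lists. ■

### 5.4 The Rate Test

We use the following classical fact about one list.

**Lemma 2 (Ballot theorem)** *Place $K$ outliers uniformly on a list of length $\ell\ge1$. The probability that some nonempty prefix has outlier rate at least $\theta$ is at most $K/(\theta\ell)$. If $1/\theta$ is an integer, it equals $\min(1,K/(\theta\ell))$.*

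**Proof:** The prefix rates, read from the longest prefix to the shortest, form a nonnegative martingale with mean $K/\ell$. Doob's maximal inequality gives the bound.

For the equality, Takács' ballot theorem [13] states the following. If nonnegative integers $a_1,\dots,a_\ell$ with sum $A\le\ell$ are put in random order, then $a_1+\dots+a_j<j$ for all $j\ge1$ with probability $1-A/\ell$. Apply it with $a_j=1/\theta$ for outliers and $a_j=0$ otherwise. If $K/\theta>\ell$, the whole list already has rate above $\theta$. ■

**Theorem 3** *Consider the rate test with $m$ ordinal PSVs.*

*(a) Under the $p$-lottery with $p<\theta$, the alarm probability is at most $1-(1-p/\theta)^m$. If $1/\theta$ is an integer, this is the supremum over all populations.*

*(b) Under the $k$-lottery, the alarm probability is at most $mk/(\theta n)$. If $\theta=1/q$ for an integer $q$ and $n\ge mqk$, its maximum over all choices of lists is*
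$$\sum_{j=1}^m(-1)^{j-1}\binom mj\frac{q^j\,(k)_j}{(n)_j}.\tag{1}$$

**Proof:** The rate of a disjoint union is a weighted average of the rates of its parts. Thus disjoint lists raise an alarm exactly when a single list does. By Lemma 2, averaged over $K$, a single list does so with probability at most $p/\theta$ under the $p$-lottery, and at most $k/(\theta n)$ under the $k$-lottery.

(a) Apply Theorem 1(c) and the independence of disjoint lists. If $1/\theta$ is an integer, a list of length $\ell$ raises an alarm with probability $E\min(1,K/(\theta\ell))$. This tends to $p/\theta$ as $\ell\to\infty$.

(b) The bound is trivial if $mk/\theta>n$. Otherwise put $\ell=\lfloor k/\theta\rfloor$. Only sets of size at most $\ell$ can trigger, and $m\ell\le n$. Theorem 1(b) and a union bound over the $m$ disjoint lists give the first assertion.

Now let $\theta=1/q$, so that $\ell=qk$. Let $K_i\le k$ be the number of outliers on the $i$th disjoint list. Given these numbers, the arrangements on the lists are independent and uniform. By Lemma 2, the probability of no alarm is $E\prod_i(1-K_i/k)$. For any set $J$ of $j$ lists,
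$$E\prod_{i\in J}K_i=(qk)^j\,\frac{(k)_j}{(n)_j}.$$
Expanding the product gives (1). ■

For $k=1$, expression (1) equals $mk/(\theta n)$. The factor $m$ therefore cannot be reduced.

### 5.5 The Margin Test and Likelihood Ratios

**Theorem 4** *Consider $m$ ordinal PSVs.*

*(a) Under the $p$-lottery with $p<1/2$, put $r=p/(1-p)$. The supremum over all populations of the alarm probability for margin $h$ is*
$$\sum_{j\ge h}\binom{m+j-1}{j}r^j(1-r)^m .$$

*(b) Under the $k$-lottery, for all $n\ge k\ge h\ge1$, the alarm probability for margin $h$ is at most*
$$\binom{m+h-1}{h}\binom n{k-h}\Big/\binom nk .$$

*(c) If the scores are i.i.d. with $E\,e^{\xi_v}\le1$, then for every $x>0$,*
$$P\big(\xi(B)\ge x\text{ for some covered set }B\big)\le e^{-x}\sum_{j=0}^{m-1}\frac{x^j}{j!}.$$

The bound in (b) is attained when $h=k$ and $n\ge mk$, by Theorem 2 with $\alpha=0$.

Part (c) applies to the log-likelihood ratio for the hypothesis that covered people are flagged at a fixed rate $p'\in(p,1)$ instead of $p$. Under the $p$-lottery, twice the maximum of this statistic over all descriptors is stochastically at most $\chi^2_{2m}$.

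**Proof:** (a), (c) On disjoint lists with i.i.d. scores, the largest total of a covered set is a sum of $m$ independent random walk maxima. By Theorem 1(c), the largest total on any lists is stochastically at most $M_1+\dots+M_m$. Here the $M_i$ are independent suprema of the infinite walk started at 0.

For (a), give outliers score $+1$ and normal points score $-1$. The gambler's ruin formula gives $P(M_i\ge j)=r^j$, so the sum has the stated negative binomial tail. Long disjoint lists approach this value.

For (c), Ville's inequality [14] for nonnegative supermartingales gives $P(M_i\ge x)\le e^{-x}$. The sum is therefore stochastically at most a sum of $m$ independent standard exponential variables.

(b) Use the same $\pm1$ scores. For an outlier set $S$, let $\Delta_i(S)\ge0$ be the largest total of a set covered using the first $i$ lists. Let $T_i(k,h)$ count the sets $S$ of size $k$ with $\Delta_i(S)\ge h$. We prove that for $i,h\ge1$,
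$$T_i(k,h)\le T_{i-1}(k,h)+T_i(k-1,h-1).\tag{2}$$
The injection below adapts the bracketing construction of symmetric chains [9] to overlapping lists.

Write the $i$th list as $(v_1,\dots,v_\ell)$, and define
$$Z_t(S)=\max_U\ \xi\big(U\cup\{v_1,\dots,v_t\}\big),\qquad 0\le t\le\ell,$$
where $U$ ranges over the sets covered using the first $i-1$ lists. Then $Z_0=\Delta_{i-1}$ and $\max_tZ_t=\Delta_i$.

Suppose $\Delta_{i-1}(S)<h\le\Delta_i(S)$, and put $M=\Delta_i(S)$. Let $t\ge1$ be the first index with $Z_t(S)=M$, and let $U$ attain this value. Since $Z_{t-1}(S)<M$, we must have $v_t\in S$ and $v_t\notin U$. Put $S'=S\setminus\{v_t\}$. Then:

- for $j\ge t$, we have $Z_j(S')=Z_j(S)-2\le M-2$, because every set in the maximum contains $v_t$;
- for $j<t$, we have $Z_j(S')\le Z_j(S)\le M-1$;
- $Z_{t-1}(S')=M-1$, as witnessed by $U$.

Thus $\Delta_i(S')=M-1\ge h-1$. Moreover, $t-1$ is the last index at which $Z_j(S')$ is maximal. So $S'$ determines $t$, and hence $S$. This proves (2).

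The boundary values are $T_0(k,h)=0$ for $h\ge1$ and $T_i(k,0)=\binom nk$. Induction with Pascal's identity now gives $T_i(k,h)\le\binom{i+h-1}{h}\binom n{k-h}$. ■

## 6 Binary PSVs and Multivariate Distributions

### 6.1 Sharper Bounds for Binary PSVs

The extremal populations above use all prefixes of their lists. For binary PSVs and independent scores, a different argument gives sharper bounds.

Let $\varphi(B)\ge0$ be a function of $\xi(B)$ and $|B|$ that is nondecreasing in $\xi(B)$, with $\varphi(\emptyset)=0$. Call $\varphi$ *subadditive* if $\varphi(B\cup B')\le\varphi(B)+\varphi(B')$ for all disjoint $B,B'$ and all score vectors.

**Theorem 5** *Let the scores be independent, not necessarily identically distributed, and let $\varphi$ be subadditive. Let $A_1,\dots,A_m\subseteq\mathbb D$. Suppose $Y_1,\dots,Y_m$ are independent nonnegative variables such that*
$$P(Y_i\le y)\le P(\varphi(B)\le y)\qquad\text{for all }B\subseteq A_i\text{ and }y\ge0 .$$
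*Then the maximum of $\varphi$ over all unions of the $A_i$ is stochastically at most $Y_1+\dots+Y_m$.*

**Proof:** Take the $Y_i$ independent of the scores. Let $W_i$ be the maximum of $\varphi$ over unions of $A_1,\dots,A_i$, including the empty union, so that $W_0=0$. Put $\psi(y)=P(Y_i\le y)$. By induction it suffices to prove, for every $z$, that
$$P(W_i\le z)\ge E\,\psi(z-W_{i-1}),\tag{3}$$
since the right side equals $P(W_{i-1}+Y_i\le z)$.

Condition on the scores outside $A_i$. For each union $U$ of the first $i-1$ sets, the condition $\varphi(U\cup A_i)\le z$ confines the single number $\xi(A_i)$ to a downward closed subset of $\mathbb R$. These subsets are nested. Choose $U^*$ with the smallest one, breaking ties by a fixed rule. Then
$$\{W_i\le z\}=\{W_{i-1}\le z\}\cap\{\varphi(U^*\cup A_i)\le z\}.$$

Next, condition also on the scores in $U^*\cap A_i$. The remaining scores, on $B=A_i\setminus U^*$, are still independent with their original distributions. The number $a=\varphi(U^*)$ is now fixed, and $a\le W_{i-1}$. By subadditivity, $\varphi(B)\le z-a$ implies $\varphi(U^*\cup A_i)\le z$.

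The events $\{W_{i-1}\le z\}$ and $\{\varphi(B)\le z-a\}$ are both decreasing in the remaining scores. Harris' inequality [10] states that decreasing events in a product space are nonnegatively correlated. Hence, conditionally,
$$P(W_i\le z)\ \ge\ P(W_{i-1}\le z)\,\psi(z-a)\ \ge\ E\,\psi(z-W_{i-1}).$$
The last step uses $W_{i-1}\ge a$ and the fact that $\psi$ vanishes on negative numbers. Averaging proves (3). ■

**Corollary 1** *Consider $m$ binary PSVs.*

*(a) Under the $p$-lottery with $p\le1/2$, the maximum over all populations of the alarm probability for rate $1/2$ is $1-(1-p)^{2m}$.*

*(b) For independent scores symmetric about zero, all covered sets have nonpositive total with probability at least $2^{-m}$.*

*(c) For independent standard Gaussian scores, the maximum of $(\xi(B)^+)^2/|B|$ over nonempty covered sets is stochastically at most $\sum_{i=1}^m(G_i^+)^2$. Here the $G_i$ are independent standard Gaussians and $x^+=\max(x,0)$.*

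**Proof:** (a) Let $\varphi(B)$ be 1 if $B$ triggers and 0 otherwise. This function is subadditive. Let $S_b$ be the number of outliers minus the number of normal points among $b$ people. For $j\ge1$, we have $P(S_{2j-1}\ge0)\le P(S_{2j}\ge0)$ and
$$P(S_{2j+2}\ge0)-P(S_{2j}\ge0)=p^2P(S_{2j}=-2)-(1-p)^2P(S_{2j}=0).$$
The right side is nonpositive, because $P(S_{2j}=-2)\le\frac{1-p}{p}P(S_{2j}=0)$ and $p\le1/2$. So every set triggers with probability at most $P(S_2\ge0)=1-(1-p)^2$. Apply Theorem 5 with Bernoulli variables $Y_i$ of this mean. Equality holds for $m$ disjoint groups of size two.

(b) Take $\varphi(B)$ to be the indicator of $\xi(B)>0$, and take $Y_i$ Bernoulli with mean $1/2$.

(c) The statistic is subadditive by the Cauchy–Schwarz inequality. On every nonempty set it has the distribution of $(G_1^+)^2$. ■

Part (b) is attained by disjoint nonempty groups with continuous scores. Parts (a) and (b) have the product form of Šidák's correction [12], with one factor per PSV although all $2^m-1$ disjunctions are tested.

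### 6.2 Daniels' Inequality in Every Dimension

Daniels [5] proved that the empirical distribution function of uniform points on $[0,1]$ exceeds the line $Ct$ somewhere with probability exactly $1/C$, for $C\ge1$. Theorem 3 gives the sharp multivariate version.

**Theorem 6** *Let $F_k$ be the empirical distribution function of $k$ independent samples from a distribution function $F$ on $\mathbb R^m$. For $C\ge m$,*
$$P\big(1-F_k(x)>C\,(1-F(x))\text{ for some }x\big)\ \le\ \sum_{j=1}^m(-1)^{j-1}\binom mj\frac{(k)_j}{(Ck)^j}\ \le\ \frac mC .$$
*For all such $m$, $k$ and $C$, some $F$ attains the first bound.*

**Proof:** By right continuity we may restrict $x$ to rational points. By monotone convergence, it then suffices to treat a finite grid.

The grid cuts $\mathbb R^m$ into finitely many cells. Form populations of size $n\to\infty$ whose proportions in the cells converge to the cell probabilities. Let the $i$th list rank the people by decreasing $i$th coordinate. For each grid point $x$, the people whose cells lie outside $\{y:y\le x\}$ form a covered set $B_x$.

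Put $q=\lfloor n/(Ck)\rfloor$. Then $n\ge mqk$ and $|B_x|/q\to Ck(1-F(x))$. The cell counts of the $k$-lottery converge in distribution to those of the sample. There are finitely many count vectors. Each one that satisfies the strict inequality in the theorem triggers the rate test with $\theta=1/q$ for all large $n$. Letting $n\to\infty$ in Theorem 3(b) gives both inequalities.

For equality, sample a point by choosing one coordinate uniformly, making it uniform on $[0,1]$, and setting the others to zero. The upper tails of the coordinates are disjoint, so a violation occurs exactly when one occurs in a single coordinate. Only tails of mass at most $1/C$ matter. Let $K_i$ count the samples in the $i$th tail of that mass. Given these counts, Daniels' identity shows that the coordinates have violations independently, with probabilities $K_i/k$. Expanding $1-E\prod_i(1-K_i/k)$ with $E\prod_{i\in J}K_i=(k)_{|J|}/C^{|J|}$ gives the stated sum. ■

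## 7 Conclusions, Limitations & Future Work

The disjunctive fairness test is hard to run but easy to calibrate in the worst case. For exchangeable scores and a sufficiently large population, disjoint ordinal PSVs maximize its false alarm probability for every parameter setting. The rate test consequently needs a correction only for the $m$ PSVs, however many disjunctions they generate.

There are three limitations. First, a worst-case bound can be very conservative for a particular population, especially when all its groups are large. Second, the null hypothesis is a lottery. Rejecting it shows an association with the PSVs, and a human must still judge whether that association is unjust. Third, the results depend on the use of disjunctions. Give one person to each $\lfloor m/2\rfloor$-subset of $m\ge2$ binary PSVs. A conjunction can then isolate any person, so a conjunctive rate test accuses every nonempty output.

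We have not determined the exact worst case for the $k$-lottery when the population is too small to hold the disjoint lists, although the bounds in Table 1 remain valid there. The exact worst case for binary PSVs under an arbitrary test also remains open.
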